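# Belief Identification in a Continuum of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst observes, for each event in a given family, the anonymous distribution of posteriors in a continuum of Bayesian agents. Priors have full support on a finite state space and depend smoothly on $k$ factors, uniformly distributed on an open cube. We determine exactly which families of events generically identify the distribution of priors, among all Borel distributions of full-support priors. Genericity is in the Baire sense, for the Whitney topology. The condition is that the states be covered by a subfamily that cannot be split into $m\ge 2$ groups whose overlap is at most $(k+1)(m-1)$. At $k=0$ this is the graph nonseparability that governs finite populations. For $k\geq1$, binary events never suffice. Unless the whole state space is elicited, events of $k+2$ states are needed, and a cycle of pairs with $k$ common anchor states is enough. The general necessity proof uses the non-compactness of the type space. For binary events it can be dispensed with.

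(JEL: C14, D01, D83)

## 1 Introduction

Economic models usually describe disagreement by a large population and a few sources of heterogeneity. Households differ in optimism, experience, or trust in a source of news, and each trait moves their probabilities for many states at once. Surveys, however, ask about a few states at a time, and often put different questions to different people. Their value for measuring disagreement depends on whether the separate answers can be reassembled.

Chambers, Masatlioglu and Muñiz-Langle (2026), henceforth CMM, settle this question for a fixed finite number of agents. Their analyst sees the distribution of posteriors on each elicited event but cannot link answers across events. Join two states when some elicited event contains both. With at least two agents, the distribution of priors is generically identified if this graph is nonseparable, and generically not identified otherwise. The reason is that answers of different agents fit together around a cycle only by coincidence, and finitely many coincidences can be perturbed away.

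With a continuum of agents, such coincidences can survive every small perturbation. This paper asks what then replaces nonseparability. We let priors depend smoothly on $k$ factors. The analyst knows neither $k$ nor the form of the dependence, so identification must hold against every distribution of full-support priors.

The first result is a limitation. If all elicited events are proper and have at most $k$ states, identification fails for an open and dense set of populations. This covers all binary questions once there are two factors.

The main result is a characterization. The overlap of several groups of events counts each state once for every group, beyond the first, in which it appears. Call a family *$k$-nonseparable* if every division into $m\geq 2$ groups has overlap greater than $(k+1)(m-1)$. Identification is generic, in the sense of Section 2, if and only if some $k$-nonseparable subfamily covers the states. More generally, the data generically reveal the distribution of posteriors on the union of each such subfamily. They guarantee nothing further: any two finitely supported distributions that agree on these unions can be approximated, robustly, by a $k$-factor population and a rival with exactly the same data.

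Sufficiency is a dimension count. Necessity is harder. Above the threshold, answers of different agents can be spliced into false priors, but a rival population must use every answer in exactly the observed proportion. We build one in infinitely many rounds, each of which absorbs the previous round's unused answers with a smaller group of agents. This requires a non-compact type space. For compact type spaces we prove necessity only for binary events and for events with at most $k$ states.

For survey design, the graph is no longer enough, and the size and number of the events matter. A cycle of binary questions generically identifies a finite population. Adding the same $k$ anchor states to every question generically identifies a population with $k$ factors, and smaller events cannot.

## 2 The model

Let $X$ be a finite set of states, $|X|\geq 3$. Let $\Sigma$ be a family of events, each with at least two states. Write $x\sim y$ if some event in $\Sigma$ contains both states. As in CMM, we assume that $(X,\sim)$ is connected.

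We represent a full-support prior $p$ by the class of $\log p$ in $V=\mathbb R^X/\mathbb R\mathbf 1$, with norm $|v|=\max_{x,y}(v_x-v_y)$. Updating on $E$ is then the linear restriction map $P_E:V\to V_E=\mathbb R^E/\mathbb R\mathbf 1$.

For a signed measure $\sigma$, we write $P_E\sigma$ for its image and $\|\sigma\|$ for its total variation. The point mass at $v$ is $[v]$. The image under a map $g$ of the measure with Lebesgue density $w$ is $g_*w$.

A *distribution* is a Borel probability measure on $V$. Distributions $\pi,\pi'$ *agree on* $E$ if $P_E\pi=P_E\pi'$. We call $\pi$ *identified* if no other distribution agrees with it on every $E\in\Sigma$.

Fix $k\geq 1$. Types are uniform on $\Theta=(0,1)^k$. Independent normal factors, for example, take this form when measured by their quantiles. A *belief map* is a smooth map $f:\Theta\to V$, and its population is $\pi_f=f_*1$.

Belief maps carry the Whitney topology. A basic neighborhood bounds the changes in $f$ and finitely many of its derivatives by a positive continuous function of the type. A property is *generic* if it holds on a countable intersection of open dense sets. (CMM, whose spaces are finite-dimensional, require a single open dense set.) The space of belief maps is Baire (Golubitsky and Guillemin, 1973, Proposition II.3.3), so a property that fails on a nonempty open set is not generic.

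**Example 1.** Let $X=\{1,2,3,4\}$ and $\Sigma=\{\{1,2,3\},\{1,3,4\}\}$. The graph is nonseparable. Put
$$f(\theta)=(0,\ \theta,\ \theta(1-\theta),\ \theta),\qquad \tilde f(\theta)=(0,\ \theta,\ \theta(1-\theta),\ 1-\theta).$$
The prior $\tilde f(\theta)$ has the posterior of $f(\theta)$ on the first event and that of $f(1-\theta)$ on the second. Hence $\pi_f$ is not identified. The two events share a single odds ratio. One number generically distinguishes finitely many agents, but it need not distinguish an interval of them.

To measure what groups of events share, define the *overlap* of sets $Y_1,\dots,Y_m$ by
$$o(Y_1,\dots,Y_m)=\sum_j|Y_j|-\Big|\bigcup_jY_j\Big|.$$
Enlarging a set never lowers the overlap. For $S\subseteq\Sigma$, let $X(S)$ be the union of its events. A nonempty $S$ is **$k$-nonseparable** if every partition of $S$ into $m\geq2$ subfamilies satisfies
$$o\big(X(S_1),\dots,X(S_m)\big)>(k+1)(m-1).$$
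A single event qualifies. Every $k$-nonseparable family induces a connected graph on $X(S)$, since otherwise some split into two groups has overlap zero.

At $k=0$ the definition reduces to nonseparability of that graph. A separating vertex gives two groups with overlap one. If there is none, each of the $m$ groups shares at least two states with the others, so the overlap is at least $m$.

The *$k$-components* of $\Sigma$ are the sets $X(S)$ with $S$ a maximal $k$-nonseparable subfamily.

**Proposition 1.** *The maximal $k$-nonseparable subfamilies partition $\Sigma$. The corresponding components $X_1,\dots,X_q$ satisfy*
$$o(X_j:j\in J)\le (k+1)(|J|-1)\quad\text{for all nonempty }J\subseteq\{1,\dots,q\}.\tag{1}$$

**Proof.** Among the partitions of $\Sigma$ that minimize $\sum_j(|X(S_j)|-k-1)$, choose one with the most parts. Merging parts cannot lower the sum, which gives (1). Splitting a part must strictly raise it, so each part is $k$-nonseparable. If a $k$-nonseparable family met several parts, its intersections with them would violate (1), by monotonicity of the overlap. $\square$

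## 3 Non-identification

Small events fail for a local reason. Mass can be shifted among the priors already present without changing the data.

**Theorem 1.** *If the derivative of $f$ has rank at least $\max_{E\in\Sigma}|E|$ at some type, then $\pi_f$ is not identified. In particular, if $X\notin\Sigma$ and every event has at most $k$ states, identification fails on an open dense set of belief maps.*

**Proof.** Let $s$ be the maximal rank of the derivative. By the constant rank theorem, $\pi_f\geq c\,\iota_*1$ for some $c>0$ and some embedding $\iota$ of an open set $U\subseteq\mathbb R^s$ into $V$. Each $P_E\iota$ has rank at most $|E|-1<s$. After shrinking $U$ so that these ranks are constant, choose nowhere-zero smooth vector fields $Y_E$ with $Y_E(P_E\iota)=0$.

We find a common left multiple of the $Y_E$, as in Ore (1931). Seek differential operators $L_E$ of order at most $N$ such that all the products $L_EY_E$ are equal. At each point, this is a homogeneous linear system in the coefficients of the $L_E$, which appear undifferentiated. It has $|\Sigma|\binom{N+s}{s}$ unknowns and at most $(|\Sigma|-1)\binom{N+1+s}{s}$ equations. For large $N$ there are more unknowns than equations. On an open set where the system has constant rank, it therefore has a smooth nonzero solution.

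The common product $L$ is nonzero, because leading symbols multiply. Choose a smooth compactly supported $h$ with $w=L^*h\neq0$, where $L^*$ is the formal adjoint. For every smooth $\psi$ on $V_E$,
$$\int w\,\psi(P_E\iota)=\int h\,L_EY_E\big(\psi(P_E\iota)\big)=0.$$
For small $\varepsilon>0$, the measure $\pi_f+\varepsilon\,\iota_*w$ is thus a different distribution with the same data.

Under the hypotheses of the second statement, $\max|E|\le\min(k,\dim V)$. The rank condition is then open, and an arbitrarily small local perturbation achieves it. $\square$

## 4 Identification with $k$ factors

**Example 2.** Add $\{2,3,4\}$ to the family of Example 1. Dividing the three events into two groups gives overlap $3>2$. Dividing them into three gives overlap $5>4$. The family is therefore $1$-nonseparable, although no two of its events are. Its graph is complete. The six pairs of states induce the same graph, but their $1$-components are just the pairs. The next theorem shows that the first design generically identifies a one-factor population and the second does not.

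**Theorem 2.** *Let $k\geq1$.*

1. *For generic $f$, every distribution that agrees with $\pi_f$ on $\Sigma$ agrees with it on every $k$-component. For any given $f$, the same is true of $f+g$ for Lebesgue-almost every polynomial map $g$ of degree less than $|\Sigma|$.*
2. *Let $\pi,\pi'$ be finitely supported distributions that agree on every $k$-component, and let $O,O'$ be weak neighborhoods of them. There is a nonempty open set of belief maps $f$ such that $\pi_f\in O$ and some member of $O'$ agrees with $\pi_f$ on $\Sigma$.*
3. *Identification is generic if and only if some $k$-nonseparable subfamily of $\Sigma$ covers $X$. Otherwise it fails on a nonempty open set of belief maps.*

The theorem has three consequences for design.

- **Size and number of events.** Suppose $X\notin\Sigma$ and a $k$-nonseparable $S$ covers $X$. Separating one event from the rest shows that every event in $S$ has at least $k+2$ states. If all have exactly $k+2$, the partition into single events gives $|S|\geq|X|-k$.
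- **A design attaining both bounds.** Let $|X|\geq k+3$. Choose a set $K$ of $k$ anchor states, arrange the other states in a cycle, and elicit $K\cup\{x,y\}$ for each consecutive pair $x,y$. In a partition into $m\ge2$ groups, the anchors contribute $k(m-1)$ to the overlap and the cycle contributes at least $m$. These $|X|-k$ events are therefore $k$-nonseparable.
- **Separate cross-sections.** Suppose $\pi_f$ is identified and $P_E\pi^n\to P_E\pi_f$ weakly for each $E\in\Sigma$. Connectedness makes $(\pi^n)$ tight, so $\pi^n\to\pi_f$. A minimum-distance fit to growing independent samples, one for each event, is therefore consistent.

The proof of part 2 uses three lemmas. Write $P_j$ for restriction to the component $X_j$. Write $\sigma\approx\sigma'$ if $P_j\sigma=P_j\sigma'$ for all $j$. This implies agreement on $\Sigma$.

The first lemma turns (1) into linear algebra. It relies on the following theorem of Whiteley (1989) on liftings of generic pictures.

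> Let $I$ be a finite set of pairs $(x,j)$. Suppose every nonempty $I'\subseteq I$ satisfies $|I'|\le v+(k+1)(m-1)$, where $v$ and $m$ count the distinct first and second coordinates in $I'$. Then for generic points $a_x\in\mathbb R^k$, the linear forms $u_x-a_x\cdot\theta_j-t_j$, $(x,j)\in I$, in the variables $u_x,t_j\in\mathbb R$ and $\theta_j\in\mathbb R^k$ are linearly independent.

**Lemma 4.1.** *There is a linear map $A:\mathbb R^k\to V$ such that, for each $i$, the map*
$$\mathcal A(u,\theta_1,\dots,\theta_q)=\big(P_j(u-A\theta_j)\big)_{j\le q}$$
*sends the subspace $\{\theta_i=0\}$ onto $\prod_jV_{X_j}$.*

**Proof.** Let $I=\{(x,j):x\in X_j\}$. Whiteley's hypothesis follows from (1) and monotonicity of the overlap. With $(A\theta)_x=a_x\cdot\theta$, his conclusion says that $\mathcal A$ is onto. The kernel of $\mathcal A$ contains every vector $(A\theta,\theta,\dots,\theta)$. Subtracting such a vector sets $\theta_i=0$. $\square$

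The second lemma splices answers from $q$ nearly parallel sheets of agents into a sheet of priors. Let $D=[-\frac12,\frac12]^k$. Fix a closed cube $D'$ in its interior and a smooth probability density $\chi$ supported in the interior of $D'$. Let $\|w\|_L$ be the supremum norm plus the Lipschitz constant. Let $\|g\|_{C^2}$ be the largest supremum norm of $g$ and its partial derivatives of orders one and two. Put $C_0=1+\max_D|A\theta|$.

**Lemma 4.2.** *For every $\eta>0$ there is $\delta\in(0,1)$ with the following property. Let $b\in V$, $\rho>0$, $a\in[0,1]$ and $i\le q$. Let $g_1,\dots,g_q:D\to V$ be smooth, and let $w\geq0$ vanish off the support of $\chi$. Suppose*
$$\|P_j(g_j-b-\rho A)\|_{C^2}\le\delta\rho\ \text{ for all }j,\qquad \|w-a\chi\|_L\le\delta.$$
*Then there are a measure $\gamma\ge0$, supported within $C_0\rho$ of $b$, and functions $w_j$ supported in $D'$, such that*
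$$P_j\gamma=(P_jg_j)_*w_j,\qquad w_i=w,\qquad\|w_j-a\chi\|_L\le\eta .$$
*They depend measurably on the data.*

**Proof.** By translating and rescaling, take $b=0$ and $\rho=1$. Let $B=(B_0,B_1,\dots,B_q)$ be a linear right inverse of $\mathcal A$ with $B_i=0$. For $\theta\in D'$, consider the equation
$$y=\big(P_j(g_j-A)(\theta+B_jy)\big)_{j\le q}.$$
For small $\delta$, the right side is a contraction of $\{y:\max_j|y_j|\le\delta\}$. Its fixed point $y(\theta)$ depends continuously on the $g_j$. Implicit differentiation gives $\|y\|_{C^2}=O(\delta)$.

Put $u(\theta)=A\theta+B_0y(\theta)$ and $\phi_j(\theta)=\theta+B_jy(\theta)$. Then $P_j(u-A\phi_j)=y_j$, so the equation says that $P_ju=P_jg_j\circ\phi_j$. Each $\phi_j$ is an embedding within $O(\delta)$ of the identity in $C^2$, and $\phi_i$ is the identity.

Let $\gamma=u_*w$, and let $w_j$ be the density of $(\phi_j)_*w$. By the change of variables formula, both $(\phi_j)_*(w-a\chi)$ and $(\phi_j)_*\chi-\chi$ have $\|\cdot\|_L$-norm $O(\delta)$. All the claims follow for small $\delta$. $\square$

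The third lemma replaces a signed measure that has small marginals by one that is itself small. Let $\Gamma_\tau$ be the image of $\tau\mathbb Z^X$ in $V$, which is a lattice.

**Lemma 4.3.** *Let $Q\subset\Gamma_\tau$ be finite, and let $N\geq0$ be a nonzero measure on $Q$. There is a finitely supported $H\geq0$ on $\Gamma_\tau$, with $\|H\|\le2^q\|N\|$, that has the following property. Suppose $\sigma$ is a signed measure on $Q$ with $\|\sigma\|\le2$, and for each $j$ there is $0\le n_j\le N$ with $P_j\sigma=P_jn_j$. Then some $h\approx\sigma$ satisfies $|h|\le H$.*

**Proof.** Let $T_j$ be convolution with the uniform distribution on a large box in the lattice $\Gamma_\tau\cap\ker P_j$. These operators commute, and $P_jT_j=P_j$. Hence
$$h:=\sigma-\prod_j(\mathrm{Id}-T_j)\,\sigma=\sum_j\prod_{l<j}(\mathrm{Id}-T_l)\,T_j\sigma$$
satisfies $h\approx\sigma$.

The measure $\sigma-n_j$ has zero mass on each fiber of $P_j$. It is therefore a combination of differences $[y]-[y']$, with $y,y'\in Q$ in a common fiber and coefficients at most $2+\|N\|$ in absolute value. Summing over all such pairs, put
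$$\xi_j=(2+\|N\|)\sum\big|T_j([y]-[y'])\big|.$$
Then $|T_j\sigma|\le T_jN+\xi_j$, and $\|\xi_j\|\to0$ as the boxes grow. Take
$$H=\sum_j\prod_{l<j}(\mathrm{Id}+T_l)(T_jN+\xi_j).$$
Its mass tends to $(2^q-1)\|N\|$. $\square$

To pass to the lattice we round $v$ to $\tau\lfloor v/\tau+s\mathbf 1\rfloor$, coordinate by coordinate, with one uniform $s\in[0,1)$. The resulting law $R(v,\cdot)$ on $\Gamma_\tau$ does not depend on the representative of $v$. Rounding moves $v$ by less than $\tau$. The image of $R(v,\cdot)$ under $P_j$ depends only on $P_jv$, so rounding preserves equality of $P_j$-marginals.

**Proof of Theorem 2.**

**Part 1.** Let $S$ be $k$-nonseparable, and let $S_1,\dots,S_m$ be a partition of it with $m\geq2$. Define
$$W=\{(v_1,\dots,v_m)\in V^m:\ \text{some }u\in V\text{ has }P_Eu=P_Ev_j\text{ for all }j\text{ and }E\in S_j\}.$$
Let $U_j\subseteq V^*$ be spanned by the log-odds functionals of pairs lying in events of $S_j$. The annihilator of $W$ consists of the tuples in $\prod_jU_j$ that sum to zero. Hence
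$$\operatorname{codim}W=\sum_j\dim U_j-(|X(S)|-1).$$
Split each $S_j$ into its connected subfamilies, obtaining $m'\geq m$ parts $S'_l$. Then $\sum_j\dim U_j=\sum_l(|X(S_l')|-1)$, and so
$$\operatorname{codim}W=o\big(X(S'_1),\dots,X(S'_{m'})\big)-(m'-1)>k(m'-1)\geq k(m-1).$$

Consider the map $(\theta_1,\dots,\theta_m)\mapsto(f(\theta_1),\dots,f(\theta_m))$ on tuples of distinct types. The multijet transversality theorem (Golubitsky and Guillemin, 1973, Theorem II.4.13) says that it is transverse to $W$ for generic $f$. Polynomials of degree less than $|\Sigma|$ take arbitrary values at $m$ distinct points, so by Sard's theorem it is also transverse for almost every $f+g$.

Under transversality, the preimage of $W$ is empty or a manifold of dimension $km-\operatorname{codim}W<k$. Each of its coordinate projections is then a null subset of $\Theta$. Impose this for the finitely many choices of $S$ and of the partition.

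Now let $\pi'$ agree with $\pi_f$ on $\Sigma$, and draw $u$ from $\pi'$. For each $E\in S$, draw $\theta_E$ from the conditional law of a uniform type given $P_Ef(\theta)=P_Eu$. Each $\theta_E$ is uniform, and $P_Ef(\theta_E)=P_Eu$ almost surely.

Group the events of $S$ according to the value of $\theta_E$. If there are two or more groups, the distinct values form a point in the preimage of the corresponding $W$. Then every $\theta_E$ lies in a fixed null set, which has probability zero. So all the $\theta_E$ equal one uniform type $\theta$. By connectedness, $u$ and $f(\theta)$ have the same restriction to $X(S)$. Thus $\pi'$ and $\pi_f$ agree on $X(S)$.

**Part 2.**

*Step 1: Constants and sheets.* Fix a small $\beta\in(0,\frac14)$. Choose $D'$ and $\chi$ with $\chi\le1+\beta$. Choose a smooth $\zeta:D\to[0,1]$ that equals one on $D'$ and is supported in the interior of $D$. Take $\eta\in(0,\beta)$ with
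$$2\eta\,5^{|X|}(q+2^q)\le\beta,\tag{2}$$
and let $\delta$ be given by Lemma 4.2.

Choose $r\in(0,\frac12)$ so small that $\zeta$ is supported in $(1-2r)D$ and
$$\big\|\big(e(\theta_0+r\,\cdot)-e(\theta_0)\big)\chi\big\|_L\le\delta\tag{3}$$
whenever $\theta_0\in(1-r)D$ and $\|e\|_L\le1+\|\zeta\|_L$. Put $\rho_t=\beta r^t$ and $\tau_t=\delta\rho_{t+1}/3$.

Generation $t$ will be a finite set $Z_t\subset V$ with weights $c_z>0$ of total at most $(1-4\beta)\beta^t$. We treat different generations as disjoint index sets. A *sheet* at $z\in Z_t$ is a smooth map $g_z:D\to V$ with
$$\|g_z-z-\rho_tA\|_{C^2}<\tau_t.\tag{4}$$

We will choose the generations and weights once and for all. For every choice of sheets, we then construct increasing sequences of measures $\mu_t\ge0$, the true agents removed, and $\nu_t\ge0$, their replacements. They satisfy three conditions.

- **(a)** $\mu_t=\sum_{s\le t}\sum_{z\in Z_s}(g_z)_*m_z$. Here $0\le m_z\le(1+\beta)c_z$ in generation $t$, and $0\le m_z\le(1+2\beta)c_z$ in earlier generations.
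- **(b)** $\mu_t$ and $\nu_t$ are supported in a compact set that does not depend on the sheets.
- **(c)** $P_j(\mu_t-\nu_t)=\sum_{z\in Z_t}(P_jg_z)_*e_{z,j}$ for each $j$, where $e_{z,j}$ is supported in $D'$ and $\|e_{z,j}\|_L\le\eta c_z$.

The weights of all generations together satisfy
$$\sum_z(1+2\beta)c_z\le\frac{(1+2\beta)(1-4\beta)}{1-\beta}<1.\tag{5}$$

*Step 2: Matching, and generation zero.* Let $\kappa\geq0$ be finitely supported. Let $\lambda_1,\dots,\lambda_q\geq0$ be measures on $Z_t$ with $P_j\kappa=P_j\lambda_j$. There is a measure on tuples $(b,z_1,\dots,z_q)$ with these marginals and with $P_jz_j=P_jb$: given $b$, draw each $z_j$ from $\lambda_j$ conditioned on that fiber.

For each tuple, apply Lemma 4.2 to $g_{z_1},\dots,g_{z_q}$ with $\rho=\rho_t$ and $w=\chi$. Add the results according to the masses of the tuples. This gives $\gamma\geq0$ with
$$P_j\gamma=\sum_z(P_jg_z)_*w_{z,j},\qquad\|w_{z,j}-\lambda_j(z)\chi\|_L\le\eta\,\lambda_j(z).\tag{6}$$
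Call $\gamma$ the *matching* of $\kappa$ with $(\lambda_j)$.

Let $Z_0$ be the support of $\pi$, with $c_z=(1-4\beta)\pi(z)$. Put $\mu_0=\sum_z c_z(g_z)_*\chi$. Let $\nu_0$ be the matching of $(1-4\beta)\pi'$ with $\lambda_j=(1-4\beta)\pi$. Conditions (a)–(c) hold.

*Step 3: Choosing the next generation.* Suppose (a)–(c) hold at $t$. First make the discrepancies nonnegative by setting
$$\tilde\mu=\mu_t+\sum_{z\in Z_t}\eta c_z(g_z)_*\zeta,\qquad \bar e_{z,j}=\frac{e_{z,j}+\eta c_z\zeta}{2\eta c_z}\in[0,1].$$
Then $\|\bar e_{z,j}\|_L\le1+\|\zeta\|_L$, and
$$P_j(\tilde\mu-\nu_t)=\sum_{z\in Z_t}2\eta c_z\,(P_jg_z)_*\bar e_{z,j}.\tag{7}$$
In particular, $\|\nu_t\|\le\|\tilde\mu\|\le1$.

Round with mesh $\tau_t$. Let $\sigma$ be the rounding of $\tilde\mu-\nu_t$. For lattice points $y$, define
$$n_j(y)=\sum_{z\in Z_t}2\eta c_z\int_D\bar e_{z,j}(\theta)\,R(g_z(\theta),y)\,d\theta,$$
$$N(y)=\sum_{z\in Z_t}2\eta c_z\operatorname{Leb}\{\theta\in D:|z+\rho_tA\theta-y|<2\tau_t\}.$$
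By (7), $P_j\sigma=P_jn_j$. By (4),
$$n_j(y)\le\sum_{z\in Z_t}2\eta c_z\int_DR(g_z(\theta),y)\,d\theta\le N(y).\tag{8}$$
A ball of radius $2\tau_t$ contains at most $5^{|X|}$ lattice points, so $\|N\|\le2\eta\,5^{|X|}\sum_{z\in Z_t}c_z$.

The measure $N$ does not depend on the sheets. By (b), one finite set $Q$ supports $N$ and every possible $\sigma$. Lemma 4.3 therefore gives an $H$ independent of the sheets, and for each choice of sheets an $h\approx\sigma$ with $|h|\le H$.

Put $c_y=qN(y)+H(y)$, and let $Z_{t+1}$ be the set where this is positive. By (2), the new weights total at most $\beta$ times the old ones.

*Step 4: Absorbing the old discrepancy exactly.* Fix $j$. For $z\in Z_t$, $\theta_0\in(1-r)D$, and $y$ with $R(g_z(\theta_0),y)>0$, apply Lemma 4.2 with the following data:

- $b=y$, $\rho=\rho_{t+1}$ and $i=j$;
- the map $\theta\mapsto g_z(\theta_0+r\theta)$ in position $j$, and the new sheet $g_y$ in all other positions;
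- $w(\theta)=\bar e_{z,j}(\theta_0+r\theta)\chi(\theta)$ and $a=\bar e_{z,j}(\theta_0)$.

The hypothesis on $w$ is (3), and the hypothesis on $g_y$ follows from (4). For the remaining map, put $d=g_z-z-\rho_tA$. Then
$$g_z(\theta_0+r\theta)-y-\rho_{t+1}A\theta=d(\theta_0+r\theta)-d(\theta_0)+\big(g_z(\theta_0)-y\big),$$
which has $C^2$ norm at most $3\tau_t=\delta\rho_{t+1}$.

Integrate the resulting measures against $2\eta c_zR(g_z(\theta_0),y)\,d\theta_0$, and sum over $z$ and $y$. Call the result $\gamma^j$.

For each $\theta\in D$, the points $\theta_0+r\theta$ sweep out the whole support of $\bar e_{z,j}$. Also $\int\chi=1$ and $\sum_yR(\cdot,y)=1$. Hence $P_j\gamma^j$ is exactly the right side of (7). For $l\neq j$, Lemma 4.2 and (8) give
$$P_l\gamma^j=\sum_{y\in Z_{t+1}}(P_lg_y)_*w^j_{y,l},\qquad\|w^j_{y,l}-n_j(y)\chi\|_L\le\eta N(y).\tag{9}$$

*Step 5: Using the new agents' remaining answers.* Write $h=h^+-h^-$ for the positive and negative parts. Since $h\approx\sigma$, we have $P_lh^+=P_l(h^-+n_l)$ for every $l$. Let $\gamma^0$ be the matching of $h^+$ with $\lambda_l=h^-+n_l$ in generation $t+1$. Define
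$$\mu_{t+1}=\tilde\mu+\sum_{y\in Z_{t+1}}\Big(h^-(y)+\sum_jn_j(y)\Big)(g_y)_*\chi,\qquad\nu_{t+1}=\nu_t+\sum_{j=0}^q\gamma^j .$$
The coefficient in parentheses is at most $c_y$, so (a) holds. All the measures added in Steps 4 and 5 lie within $C_0\rho_{t+1}$ of $Z_{t+1}$, so (b) holds.

In $P_l(\mu_{t+1}-\nu_{t+1})$, the old discrepancy (7) cancels against $P_l\gamma^l$. On the sheet $g_y$, the multiples of $\chi$ cancel by (6) and (9). What remains there has norm at most
$$\eta\big(h^-(y)+n_l(y)+(q-1)N(y)\big)\le\eta c_y.$$
This is (c), and the induction is complete.

*Step 6: The open set.* By (5), we can choose disjoint closed boxes $D_z\subset\Theta$ of volume $(1+2\beta)c_z$, one for each index in each generation, that form a locally finite family. To do so, take $D_z=I_z\times[\varepsilon,1-\varepsilon]^{k-1}$ with $\varepsilon$ small. Lay out the intervals $I_z$ from left to right, with gaps chosen so that they accumulate only at $1$.

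Let $\iota_z:D\to D_z$ be an affine bijection. Let $\mathcal U$ be the set of belief maps $f$ such that every $g_z=f\circ\iota_z$ satisfies (4). By local finiteness, $\mathcal U$ is open and nonempty.

For $f\in\mathcal U$, let $\mu$ and $\nu$ be the increasing limits of $\mu_t$ and $\nu_t$. By (a), $\mu\le\pi_f$. By (c), $\|P_j(\mu_t-\nu_t)\|\le\eta\beta^t$, so $\mu\approx\nu$. Therefore
$$\hat\pi=\pi_f-\mu+\nu$$
is a distribution that agrees with $\pi_f$ on $\Sigma$.

Finally, $\pi_f\geq\mu_0$ and $\hat\pi\geq\nu_0$. These two measures are obtained from $(1-4\beta)\pi$ and $(1-4\beta)\pi'$ by moving mass a distance at most $C_0\beta$. If $\beta$ is small enough, then $\pi_f\in O$ and $\hat\pi\in O'$ for all $f\in\mathcal U$.

**Part 3.** If $X$ is a $k$-component, apply part 1. Otherwise every component is a proper subset of $X$. As in Theorem 1 of CMM, form the convolution of the measures $[\mathbf 1_x]-[0]$ over $x\in X$. It is nonzero, because its Fourier transform is a product of nonzero analytic functions. Its image under $P_E$ vanishes for every proper subset $E$. Its normalized positive and negative parts are thus distinct finitely supported distributions that agree on every component. Apply part 2 with disjoint neighborhoods. $\square$

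## 5 (Non-)Identification with one factor

For a fixed finite population, either identification or its failure is generic. With a continuum there is a third possibility. For one factor we can say exactly when each case occurs.

**Theorem 3.** *Let $k=1$.*

1. *If a $1$-nonseparable subfamily covers $X$, identification is generic.*
2. *If there is no such subfamily but $(X,\sim)$ is nonseparable, identification holds on one nonempty open set of belief maps and fails on another.*
3. *If $(X,\sim)$ is separable, identification fails on an open dense set.*

**Proof.** Theorem 2 gives part 1 and the failure in part 2.

Suppose the graph is nonseparable, and fix adjacent states $s\neq t$. By Lempel, Even and Cederbaum (1967), the states can be ordered with $s$ first and $t$ last so that every other state has an earlier and a later neighbor. Consider the bounded belief maps with $(f_y-f_x)'>0$ whenever $x$ precedes $y$. They form a nonempty open set, on which priors are ordered by monotone likelihood ratios.

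Let $u$ be drawn from a distribution with the same data as $\pi_f$. Any state $x$ lies on an increasing path from $s$ to $t$. Along this path, let $F_1,\dots,F_m$ be the increments of $f$. The increments of $u$ can be written $F_i(\theta_i)$ with each $\theta_i$ uniform. Since $s\sim t$, their sum has the law of $\sum_iF_i(\theta)$ for a single uniform $\theta$.

Equating variances and using Hoeffding's covariance identity gives
$$\sum_{i<j}\iint\big[\min(a,b)-\Pr(\theta_i\le a,\ \theta_j\le b)\big]F_i'(a)F_j'(b)\,da\,db=0.$$
Each bracket is continuous and nonnegative, so it vanishes. Hence the $\theta_i$ coincide almost surely. Their common value is $\theta=(f_t-f_s)^{-1}(u_t-u_s)$, which does not depend on the path. Thus $u_x-u_s=f_x(\theta)-f_s(\theta)$ for every $x$, and $\pi_f$ is identified.

For part 3, let $Y_1,Y_2$ be the two sides of a separation. Every event lies in one side, and $V\cong V_{Y_1}\times V_{Y_2}$. The product of the two marginals of $\pi_f$ therefore has the same data as $\pi_f$.

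Choose a nonzero log-odds functional $\ell_i$ on each side. For an open dense set of $f$, both $\ell_i\circ f$ are nonconstant. Under the product, the law of $(\ell_1,\ell_2)$ then has a nonzero absolutely continuous part. Under $\pi_f$ it is carried by a smooth curve. So the two distributions differ. $\square$

Every nonseparable family of binary events falls under part 2. For binary events, robust failure needs only a compact set of types.

**Proposition 2.** *Let $k=1$, and let every event be binary. There are a compact $K\subset\Theta$ and a belief map $f_0$ such that $\pi_f$ is not identified whenever $f$ is sufficiently $C^1$-close to $f_0$ on $K$.*

**Proof.** Let $\ell_1,\dots,\ell_m$ be the elicited log-odds. Give $V$ its standard Euclidean structure, scaled so that each $\ell_j$ has norm one. Distinct $\ell_j$ then have inner product $0$ or $\pm\frac12$. We can therefore choose $v_j$ with $\ell_j(v_j)=1$ and $0<|\ell_l(v_j)|<0.6$ for $l\neq j$.

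*Correcting small errors.* Let $\sigma$ be a compactly supported signed measure. Suppose its moments of order less than $m$ are bounded by $\varepsilon$, and its $\ell_j$-marginals have densities bounded by $\varepsilon$ and supported in $J=[-0.7,0.7]$. We claim that some function $h$ on the unit ball, with $\|h\|_\infty=O(\varepsilon)$, has the same marginals.

Choose $h_0=O(\varepsilon)$, supported in the ball of radius $0.7$, with the same moments of order less than $m$ as $\sigma$. The $\ell_j$-marginal of $\sigma-h_0$ is then the $(m-1)$st derivative of a function $G_j$ supported in $J$. Fix a smooth $b_j$, supported in the unit ball, whose $\ell_j$-marginal is one on $J$. For $l\ne j$, fix $v_{jl}$ with $\ell_j(v_{jl})=1$ and $\ell_l(v_{jl})=0$. Put
$$h_j=\Big(\prod_{l\neq j}\partial_{v_{jl}}\Big)\big((G_j\circ\ell_j)\,b_j\big).$$
This function is $O(\varepsilon)$. Its $\ell_j$-marginal is $G_j^{(m-1)}$, and its other marginals vanish. So $h=h_0+\sum_jh_j$ proves the claim.

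*The population.* Let $\nu=\nu'*\lambda$ be positive on the closed unit ball and supported in the open ball of radius $1.1$. Here $\nu'$ is a smooth probability density on $V$, and $\lambda$ is a smooth probability on a short segment parallel to $v_1$.

Replace $\nu'$ by a finitely supported weak approximation on its support. The convolution with $\lambda$ is then carried by finitely many segments. As the approximation improves, its moments converge to those of $\nu$, and its marginal densities converge uniformly. Let $f_0$ traverse these segments, and the segments $\{tv_j:|t|\le1.2\}$, affinely on disjoint closed intervals with union $K$.

For $f$ near $f_0$, keep the same weights on the first group of arcs, obtaining a measure $\mu^1$. For each $j$, put a signed weight on the arc near $\{tv_j\}$ whose $\ell_j$-marginal is the part of the $\ell_j$-marginal of $\nu-\mu^1$ outside $J$. The other marginals of this weight are small and are supported in $J$, since $1.1\times0.6<0.7$.

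Let $\mu$ be the sum of all these measures. Then $\mu=f_*w$ for a bounded function $w$. The claim applies to $\sigma=\nu-\mu$, with $\varepsilon$ as small as we wish if the approximation is fine enough and $f$ is close enough to $f_0$. So we may assume that $\nu-h$ is nonnegative and nonzero.

For small $c>0$, the distribution $\pi_f+c(\nu-h-\mu)$ has the same data as $\pi_f$. It has a nonzero absolutely continuous part on $V$, which $\pi_f$ does not, since $\dim V\geq2$. $\square$

## 6 Conclusion

Graph nonseparability is the first member of a sequence of conditions indexed by the dimension of heterogeneity. As CMM observe, priors can also be read as Luce weights and events as menus. Theorem 2 then says when a mixed logit with $k$ nonlinear taste factors is generically recoverable from the menu-by-menu distributions of choice probabilities. If all events contain a common reference state, the maps $P_E$ are coordinate projections. The theorem thus also says when overlapping data sets generically determine a joint distribution driven by $k$ factors.

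Recovery of a measure from its projections is a classical problem. Heppes (1956) treats finitely supported measures, and Gutmann et al. (1991) establish non-uniqueness results for densities. The closest work on the intermediate case is Tachella, Chen and Davies (2023), who give a sufficient condition for recovering the support of a low-dimensional distribution from several generic linear operators. Here the operators are fixed by Bayes' rule and the survey, the object is the distribution itself, and the condition is also necessary.

The perturbation argument in part 1 of Theorem 2 follows the embedding theorems of Sauer, Yorke and Casdagli (1991). The gain from ignoring a null set of types appears in Barański, Gutman and Śpiewak (2020). The construction in part 2 borrows from iterative absorption in combinatorics (Glock et al., 2023) the idea of passing a remainder to successively smaller reserves.

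The overlap count is Whiteley's (1989) count for lifting pictures to scenes. A similar minimum over partitions defines the multivariate mutual information of Chan et al. (2015). Wang and Hu (2026) show that this quantity governs the alignment of several noisy databases. That problem concerns the most likely matching of a finite sample, whereas a rival population here must reproduce the observed distributions exactly.

Two questions remain. The first is whether the condition of Theorem 2 stays necessary when belief maps must extend smoothly to the closed cube. The polynomial perturbation statement, Theorem 1 and Proposition 2 apply to such maps, but the infinite construction does not. The second is where, for $k\geq2$, the boundary lies between designs that identify some open set of populations and designs that generically fail.

## References

Barański, K., Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity* 33.

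Chambers, C. P., Y. Masatlioglu and R. E. Muñiz-Langle (2026). Belief identification in populations. arXiv preprint.

Chan, C., A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced and T. Liu (2015). Multivariate mutual information inspired by secret-key agreement. *Proceedings of the IEEE* 103.

Glock, S., D. Kühn, A. Lo and D. Osthus (2023). The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$. *Memoirs of the American Mathematical Society* 284.

Golubitsky, M. and V. Guillemin (1973). *Stable Mappings and Their Singularities*. Springer.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds and L. A. Shepp (1991). Existence of probability measures with given marginals. *Annals of Probability* 19.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae* 7.

Lempel, A., S. Even and I. Cederbaum (1967). An algorithm for planarity testing of graphs. In *Theory of Graphs*. Gordon and Breach.

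Ore, O. (1931). Linear equations in non-commutative fields. *Annals of Mathematics* 32.

Sauer, T., J. A. Yorke and M. Casdagli (1991). Embedology. *Journal of Statistical Physics* 65.

Tachella, J., D. Chen and M. Davies (2023). Sensing theorems for unsupervised learning in linear inverse problems. *Journal of Machine Learning Research* 24.

Wang, R. and J. Hu (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* 4, 75–95.
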